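# Sharp Length Bounds for Elliptical Orbits around a Convoy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case length of the shortest ellipse enclosing a convoy. If no stand-off distance or turn radius is imposed, a convoy of length $L$ on any planar road fits in an ellipse of length at most $2.1096\ldots L$, and this constant is best possible. The unique worst shape is a single bend of about $54.6^\circ$ at the middle of the convoy. We also show that targets whose convex hull has perimeter $P$ can be encircled at stand-off distance $d$ by an ellipse of length at most $\frac{2\pi}{3\sqrt3}P+2\pi d$, which is sharp for all $P$ and $d$. Both ellipses are given in closed form. For $d>0$, the second can be followed without error by a constant speed agent at least three times as fast as the targets, provided its heading is controlled directly.

## I. Introduction

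Borkar, Borkar and Sinha [1] monitor a ground convoy with an aerial agent flying on an enclosing ellipse. They prefer ellipses to circles because the laps are shorter. We ask how short the orbit can be made, and which road makes it longest. There are two natural yardsticks: the length $L$ of the convoy along its road, and the perimeter $P$ of its convex hull, which is the length of the shortest enclosing orbit of any shape. For circles the sharp bounds are $\pi L$ and $\frac\pi2P$. We show that for ellipses they are $2.1096\ldots L$ and $1.2091\ldots P$, and we identify the extremal convoys.

The orbits of [1] and of its multi-agent sequel [2] circumscribe a bounding rectangle. Their length is at least $2\sqrt2L$ on a straight road, and it can approach $\frac\pi2P$ (Section V). The shortest ellipse around a rectangle was studied by Euler, see [3]. Triangles and quadrilaterals are treated numerically in [4]. Moser's worm problem, see [8], asks for one cover that fits all arcs, whereas our ellipse is chosen for the given arc.

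Two known results come closest to ours. The minimum trace ellipsoid for a sum of segments [5], applied to the pieces of the road, gives the bound $\pi L/\sqrt2\approx2.22L$. Schmuckenschläger's mean width inequality [6], a dual of Barthe's [7], gives $\frac{2\pi}{3\sqrt3}P$ for sets whose enclosing ellipse of least area is a disc. To our knowledge neither sharp bound was known in general. For moving points, [9] shows that principal axes and optimal bounding rectangles are unstable, and [10] uses the Steiner point as a centre of bounded speed. We borrow that centre for our second orbit.

Section II finds the worst road. Section III proves the bound in terms of $P$, and Section IV gives a vector field that tracks the resulting orbit. Section V compares the orbits on examples. Three elementary lemmas are left to the Appendix.

## II. Convoy Encirclement on the Worst Road

Let $\mathbb B$ be the closed unit disc and $u=u(\theta)=(\cos\theta,\sin\theta)$. An ellipse is a set $\mathcal E=z_o+A\mathbb B$ with $A$ symmetric and positive semidefinite, and the orbit is its boundary. Segments are admitted and are traversed twice. With $Q=A^2$, the support function of $\mathcal E$ is $z_o\cdot u+\sqrt{u^TQu}$. By Cauchy's formula the orbit has length

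$$\ell(\mathcal E)=\int_0^{2\pi}|Au|\,d\theta=4a\,\mathsf E(e).\tag{1}$$

Here $a\ge b$ are the semi-axes, $e$ is the eccentricity, and $\mathsf K(e),\mathsf E(e)$ are the complete elliptic integrals of modulus $e$. We write $\ell(a,b)$ for the length as a function of the semi-axes, in either order.

The derivative of $e\mathsf E(e)$ is $2\mathsf E-\mathsf K$. It is strictly decreasing, is positive at $e=1/\sqrt2$, and tends to $-\infty$ as $e\to1$. Hence $e\mathsf E(e)$ has a unique maximizer $e_*\in(1/\sqrt2,1)$, the root of $\mathsf K=2\mathsf E$. This is also the modulus of Euler's figure-eight elastica. We have

$$e_*\approx0.90891,\qquad \tau_*:=e_*^{-2}-1\approx0.21049,\qquad \Lambda:=2e_*\mathsf E(e_*)\approx2.10962.$$

Let $\gamma(s)=(x(s),y(s))$ be a rectifiable curve parametrized by arc length. It may be the occupied stretch of road, or the polygon joining consecutive targets, which is no longer. Scale it so that $L=2$. Place its endpoints on the $x$ axis, symmetrically about the origin. If they coincide, choose the axis so that $x$ is not constant.

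On $[0,2]$ we use the inner product $\langle f,g\rangle=\frac12\int_0^2fg$. Put $\tau=\|y'\|^2$, so that $\|x'\|^2=1-\tau$ and $0\le\tau<1$. The function $\sigma_s(r)=\operatorname{sgn}(s-r)$ has norm one, and every Lipschitz function $f$ with $f(0)+f(2)=0$ satisfies

$$f(s)=\langle\sigma_s,f'\rangle.\tag{2}$$

Applying the Cauchy–Schwarz inequality directly to (2) gives the ellipse of [5]. To do better, we use the fact that each excursion from the $x$ axis has to return to it.

Let $y_\pm=\max(\pm y,0)$, $H_\pm=\max y_\pm$ and $\tau_\pm=\|y_\pm'\|^2$. The functions $y'_\pm$ vanish almost everywhere outside the disjoint sets $I_\pm=\{y_\pm>0\}$, so they are orthogonal. Let $\Pi$ be the orthogonal projection onto their span, and let

$$n=\sum_\pm\frac{H_\pm}{\tau_\pm}\,y'_\pm .$$

Terms with $y_\pm\equiv0$ are omitted from all such sums. Since $y_\pm$ rises from $0$ to $H_\pm$ and returns to $0$,

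$$H_\pm\le\tfrac12\int_0^2|y'_\pm|\le\sqrt{\tau_\pm}\,\|1_{I_\pm}\|,\qquad\text{so}\qquad\|n\|^2=\sum_\pm\frac{H_\pm^2}{\tau_\pm}\le1.\tag{3}$$

Now set

$$k=\sqrt{\frac{1+\tau}{1-\tau}},\qquad\beta=\frac{k^2-1}{2k}=\frac{\tau}{\sqrt{1-\tau^2}},\qquad R^2=1+\beta^2\|n\|^2,\qquad D=I-\Big(1-\frac1k\Big)\Pi .$$

Define the ellipse $\mathcal E_\gamma$ by

$$z_o\cdot u=\frac\beta k\,\langle n,u\cdot\gamma'\rangle,\qquad u^TQu=R^2\,\|D(u\cdot\gamma')\|^2.\tag{4}$$

Algorithm 1 writes this out for $N$ targets. It takes $O(N)$ operations.

> **Algorithm 1: Road ellipse**
>
> **Inputs:** target positions in convoy order. **Outputs:** $z_o$, $Q$.
>
> 1. Join consecutive targets by segments and normalize the polygon as above.
> 2. Compute $H_\pm$, $\tau_\pm$ and $\rho_\pm=\langle x',y'_\pm\rangle$, then $\tau=\tau_++\tau_-$, $k$ and $R$.
> 3. $z_o=\frac{\tau}{1+\tau}\big(\sum_\pm H_\pm\rho_\pm/\tau_\pm,\ H_+-H_-\big)$.
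> 4. $Q_{11}=R^2\big(1-\tau-(1-k^{-2})\sum_\pm\rho_\pm^2/\tau_\pm\big)$.
> 5. $Q_{12}=R^2k^{-2}(\rho_+-\rho_-)$ and $Q_{22}=R^2k^{-2}\tau$.
> 6. Undo the normalization.

We call a curve a *critical corner* if it consists of two segments of equal length with a turn of $2\arcsin\sqrt{\tau_*}\approx54.6^\circ$ between them.

**Proposition 1.** *Let $\gamma$ be a plane curve of length $L>0$.*

*(a) The ellipse $\mathcal E_\gamma$ contains $\gamma$, and $\ell(\mathcal E_\gamma)\le2L\,e\mathsf E(e)\le\Lambda L$, where $e=(1+\tau)^{-1/2}$.*

*(b) If $\gamma$ is a critical corner, every ellipse containing its three vertices has length at least $\Lambda L$.*

*(c) Every other curve of length $L$ lies in an ellipse of length less than $\Lambda L$.*

*Proof.* We keep $L=2$.

*Part (a).* Define

$$f_s=\sigma_s+(k-1)\Pi\sigma_s-\beta n.$$

By (2), $\|\Pi\sigma_s\|^2=\sum_\pm y_\pm(s)^2/\tau_\pm$ and $\langle\sigma_s,n\rangle=\sum_\pm H_\pm y_\pm(s)/\tau_\pm$. Since $\Pi n=n$ and $2k\beta=k^2-1$, expanding the norm gives

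$$\|f_s\|^2=R^2-(k^2-1)\sum_\pm\frac{y_\pm(s)\,\big(H_\pm-y_\pm(s)\big)}{\tau_\pm}\le R^2.\tag{5}$$

Also $\sigma_s=Df_s+(\beta/k)n$, and $D$ is self-adjoint. Thus for every $u$,

$$u\cdot(\gamma(s)-z_o)=\langle f_s,D(u\cdot\gamma')\rangle\le\sqrt{u^TQu}.\tag{6}$$

This proves $\gamma\subset\mathcal E_\gamma$.

By (3), $R^2\le1/(1-\tau^2)$. Moreover $\|Dx'\|\le\|x'\|$ and $Dy'=y'/k$. Therefore

$$Q_{11}\le\frac1{1+\tau}=e^2,\qquad Q_{22}\le\frac\tau{(1+\tau)^2}=e^2(1-e^2).\tag{7}$$

The ellipse with semi-axes $e$ and $e\sqrt{1-e^2}$ has eccentricity $e$. Lemma 1(ii) of the Appendix now gives $\ell(\mathcal E_\gamma)\le4e\mathsf E(e)\le2\Lambda$.

*Part (b).* We put weights on the vertices, in the manner of John [11]. Give each of the points $(\pm\sqrt{1-\tau_*},0)$ the weight $\frac1{2(1+\tau_*)}$, and give $(0,\sqrt{\tau_*})$ the weight $\frac{\tau_*}{1+\tau_*}$. With $a_*=e_*$ and $b_*=e_*\sqrt{1-e_*^2}$, the covariance matrix is $\operatorname{diag}\big((1-\tau_*)a_*^2,\ \tau_*b_*^2\big)$.

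Suppose $z_o+A\mathbb B$ contains the vertices. Then $A$ is invertible, and $(A^{-2})_{ii}\ge(A_{ii})^{-2}$ by Jensen's inequality. Lemma 2 yields

$$(1-\tau_*)\Big(\frac{a_*}{A_{11}}\Big)^2+\tau_*\Big(\frac{b_*}{A_{22}}\Big)^2\le1.$$

By convexity of $t\mapsto t^{-2}$, it follows that $(1-\tau_*)A_{11}/a_*+\tau_*A_{22}/b_*\ge1$. Lemma 1(iii) shows that the length is at least $2\Lambda$.

*Part (c).* Suppose no ellipse containing $\gamma$ is shorter than $2\Lambda$. Then $\mathcal E_\gamma$ is a shortest one, $\tau=\tau_*$, and both inequalities in (7) are equalities. Hence $\|n\|=1$ and $\Pi x'=0$. In particular $Q$ is diagonal and invertible.

Equality in (3) has three consequences. The set $I_+\cup I_-$ has full measure, each nonzero $y_\pm$ rises and falls only once, and $|y'_\pm|$ is constant on $I_\pm$. So each nonzero $y_\pm$ is a symmetric tent function, and attains its maximum once.

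We claim that $\gamma$ meets $\partial\mathcal E_\gamma$ in at least three points. Otherwise, take a nonconstant affine function $g$ vanishing at all contact points, and write $\mathcal E_\gamma=\{F\le0\}$ with $F$ quadratic. Consider the ellipses

$$\{F+\epsilon(g^2-\eta)\le0\}.$$

Fix $\eta>0$. Near the contact points $g^2<\eta$, and on the rest of $\gamma$ the function $F$ is negative and bounded away from zero. So these ellipses contain $\gamma$ for small $\epsilon>0$. For $\eta=0$ the boundary moves inward with speed $g^2/|\nabla F|$, so the derivative of the length at $\epsilon=0$ is negative. It remains negative for small $\eta>0$. This contradicts minimality and proves the claim.

At a contact point, (6) is an equality for some $u$. Thus $\|f_s\|=R$ and $f_s\in\operatorname{span}(x',y')$. By (5), $y(s)\in\{H_+,0,-H_-\}$. At most two contact points therefore have $y\ne0$, and we may choose one with $y(s)=0$.

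For this point $\Pi\sigma_s=0$, so $f_s=\sigma_s-\beta n$. Applying $I-\Pi$ and $\Pi$ shows that $\sigma_s$ is a multiple of $x'$ and that $n$ is a multiple of $y'=y'_+-y'_-$. The coefficients of $n$ are positive, so one of $y_\pm$ vanishes identically. Then $|y|$ is a tent over the whole interval, which forces $s\in\{0,2\}$. Hence $\sigma_s$ is constant, and so is $x'$. Since $\tau=\tau_*$, the curve is a critical corner. ∎

**Remark 1.** A straight convoy needs only $2L$. The reason a bend is worse can be seen for a small deflection $b$. It shortens the chord by an amount of order $b^2/L$, but the extra width lengthens a thin ellipse by an amount of order $(b^2/L)\log(L/b)$.

An aircraft needs clearance from the targets and a lower bound on the least radius of curvature $b^2/a$ of its orbit. Both can be had at an additive cost.

**Corollary 1.** *For $d>0$, every plane curve $\gamma$ of length $L>0$ has an ellipse containing $\gamma+d\mathbb B$, with $b^2/a\ge d$ and with length at most $\Lambda L+7.22\,d$.*

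*Proof.* Take $L=2$ and replace $Q$ in (4) by $(1+d)(Q+dI)$. Containment follows from

$$\big(\sqrt{u^TQu}+d\big)^2\le(1+d)(u^TQu+d).$$

By (7), $\operatorname{tr}Q\le1$. So the new semi-axes satisfy $a\le1+d$ and $b^2\ge(1+d)d$. Again by (7),

$$(1-\tau_*)Q_{11}+(1+\tau_*)Q_{22}\le2e^2-(1+\tau_*)e^4\le\frac1{1+\tau_*}.$$

Lemma 1(iii) bounds the new length by

$$2\Lambda\sqrt{(1+d)\big(1+2(1+\tau_*)d\big)}\le2\Lambda+(3+2\tau_*)\Lambda d,$$

and $(3+2\tau_*)\Lambda<7.22$. ∎

## III. Convoy Encirclement using the Convex Hull

Let $C$ be a nonempty compact convex set, such as the convex hull of the targets. Let $h(\theta)$ be its support function and $P=\int_0^{2\pi}h$ its perimeter. The shortest convex orbit at stand-off distance $d\ge0$ is the boundary of $C+d\mathbb B$, of length $P+2\pi d$. We now find how much is lost by insisting on an ellipse.

Identify the plane with $\mathbb C$ and put

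$$\kappa=\frac{2\pi}{3\sqrt3}\approx1.2092,\qquad\mu=\frac{4\kappa-2}3\approx0.9456,$$

$$m=\frac{\kappa P}{2\pi}+d,\qquad z_o=\frac1\pi\int_0^{2\pi}h\,e^{i\theta}d\theta,\qquad q=\frac3{2\pi}\int_0^{2\pi}h\,e^{2i\theta}d\theta.\tag{8}$$

The point $z_o$ is the Steiner point. For a polygon it is the mean of the vertices weighted by their exterior angles, and $q=\frac1{2\pi}\sum_jv_j^2/|v_j|$, where the $v_j$ are the edge vectors.

We use the standard fact [12] that the distribution $S=h+h''$ is a nonnegative measure, which records boundary length by normal direction. Integration by parts gives

$$\int dS=P,\qquad\int e^{i\theta}dS=0,\qquad\int e^{2i\theta}dS=-2\pi q.\tag{9}$$

In particular $|q|\le P/2\pi$, and so

$$\mu|q|\le\frac\mu\kappa(m-d)\le0.7821\,(m-d).\tag{10}$$

Let $\mathcal E_d(C)$ be the ellipse with centre $z_o$, tilt angle $\frac12\arg q$ and semi-axes

$$a=\sqrt{m(m+\mu|q|)},\qquad b=\sqrt{m(m-\mu|q|)}.\tag{11}$$

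Equivalently, $Q=m^2I+\mu mM(q)$, where $M(q)$ is the symmetric linear map $\zeta\mapsto q\bar\zeta$.

**Proposition 2.** *For every $d\ge0$, the ellipse $\mathcal E_d(C)$ contains $C+d\mathbb B$, and*

$$\ell(\mathcal E_d(C))\le\frac{2\pi}{3\sqrt3}P+2\pi d.\tag{12}$$

*If $d>0$, its least radius of curvature is at least $0.95\,d$. If $P>0$, the shortest ellipse containing $C+d\mathbb B$ has length equal to the right side of (12) exactly when $C$ is an equilateral triangle.*

*Proof.* The case $P=0$ is immediate, so let $p=P/2\pi>0$.

*Containment.* Fix a direction $\phi$ and write $\theta=\phi+\pi+\xi$ with $\xi\in[-\pi,\pi]$. The function $g(\xi)=\xi\sin\xi$ satisfies $g+g''=2\cos\xi$, $g(\pm\pi)=0$ and $g'(\pm\pi)=\mp\pi$. Integrating by parts twice gives the planar case of Berg's formula [13]:

$$h(\phi)-z_o\cdot u(\phi)=\frac1{2\pi}\int\xi\sin\xi\,dS.\tag{13}$$

By (9), $d\nu=(1-\cos\xi)\,dS/P$ is a probability measure. The right side of (13) equals $p\int G\,d\nu$, where $G(\xi)=\xi\cot(\xi/2)$. Again by (9),

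$$p\int(1+2\cos\xi)\,d\nu=-\frac1{2\pi}\int\cos2\xi\,dS=\operatorname{Re}(qe^{-2i\phi}).$$

Lemma 3 states that $G^2\le\kappa^2+\kappa\mu(1+2\cos\xi)$. This implies $G\le\kappa+\frac\mu2(1+2\cos\xi)$. Since $m=\kappa p+d$, the two bounds combine to give

$$(pG+d)^2\le m^2+\mu mp\,(1+2\cos\xi).$$

Integrating against $\nu$ and using Jensen's inequality,

$$\big(h(\phi)+d-z_o\cdot u(\phi)\big)^2\le m^2+\mu m\operatorname{Re}(qe^{-2i\phi})=u(\phi)^TQ\,u(\phi).\tag{14}$$

Hence $C+d\mathbb B\subset\mathcal E_d(C)$.

*Length.* We have $a^2+b^2=2m^2$. Lemma 1(i) gives $\ell\le2\pi m$, which is (12).

*Curvature.* Let $d>0$ and $t=1-d/m$. By (10) and (11),

$$\Big(\frac{b^2}{ad}\Big)^2\ge\frac{(1-0.8t)^2}{(1-t)^2(1+0.8t)}\ge\frac{1+0.4t+0.4t^2}{1+0.8t}\ge0.92>0.95^2.$$

The third inequality holds because $0.08-0.336t+0.4t^2$ has negative discriminant.

*Sharpness.* If $C$ is an equilateral triangle, then $C+d\mathbb B$ contains three equally spaced points on a circle of radius $m$. With equal weights their covariance is $\frac12m^2I$. By Lemma 2, any ellipse containing them has $a^{-2}+b^{-2}\le2m^{-2}$, and hence $a+b\ge2m$. Its length is at least $2\pi m$ by Lemma 1(i).

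Conversely, suppose the least length is $2\pi m$. Then $\mathcal E_d(C)$ is a shortest ellipse, so it touches $C+d\mathbb B$, and (14) is an equality for some $\phi$. By Lemma 3, $\nu$ is carried by $\xi=\pm2\pi/3$. Thus $S$ is carried by these two points and $\xi=0$. By (9) the three masses are equal, so $C$ is an equilateral triangle. ∎

## IV. Guidance Strategy

The perturbation analysis in [1] assumes that the parameters of the ellipse vary slowly. For the orbit (11), a speed bound follows from the construction and does not depend on the number or arrangement of the targets. Throughout this section $d>0$ and $A=Q^{1/2}$.

**Proposition 3.** *Let $C_0,C_1$ be at Hausdorff distance $\epsilon$. For each fixed $\zeta\in\mathbb B$, the points $z_o+A\zeta$ of $\mathcal E_d(C_0)$ and $\mathcal E_d(C_1)$ are at most $2.97\,\epsilon$ apart.*

*Proof.* Along $C_t=(1-t)C_0+tC_1$ we have $|\dot h|\le\epsilon$. By (10), $A$ is a smooth function of $(m,q)$. For any unit vector $v$, (8) gives

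$$v\cdot(\dot z_o+\dot A\zeta)=\frac1{2\pi}\int_0^{2\pi}\dot h(\theta)\,\big[c_0+2\cos(\theta-\theta_1)+c_2\cos(2\theta-\theta_2)\big]\,d\theta.$$

Here $c_0=\kappa\,v^T(\partial_mA)\zeta$. The last term in brackets is $3v^TX\zeta$, where $X$ is the derivative of $A$ with respect to $q$ in the direction $e^{2i\theta}$.

The eigenvalues of $\partial_mA$ are $\frac12(r+r^{-1})$ for $r=a/m$ and $r=b/m$. By (10), $0.4667\le r\le1.34$. Hence

$$\|\partial_mA\|\le1.31,\tag{15}$$

and $|c_0|\le2$. The matrix $X$ solves $AX+XA=\mu mM(e^{2i\theta})$, so

$$X=\mu m\int_0^\infty e^{-sA}M(e^{2i\theta})e^{-sA}\,ds.$$

Thus $\|X\|\le\mu m/2b$, and we may take $0\le c_2\le3.04$.

It remains to bound the mean absolute value of the bracket. This mean is convex in $c_0$, so it suffices to consider $c_0=\pm2$. After a change of sign and phases, $c_0=2$. Averaging the absolute values at $\theta$ and $\theta+\pi$ gives

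$$\max\big\{|2+c_2\cos(2\theta-\theta_2)|,\ |2\cos(\theta-\theta_1)|\big\}\le2+c_2\max\{\cos(2\theta-\theta_2),0\},$$

because $c_2\le4$. The right side has mean $2+c_2/\pi<2.97$. Integration over $t\in[0,1]$ finishes the proof. ∎

Now let the targets move with speed at most $V_T$, and let $C(t)$ be their convex hull. The agent has constant speed $V_A>0$, with $V_A\ge3V_T$, and obeys

$$\dot z_A=V_A(\cos\psi_A,\sin\psi_A).$$

We add the velocity of the orbit to a circulation term and scale the latter to match the airspeed. These two devices are standard, see [14], [15].

The ellipses $\mathcal E_\delta(C(t))$, $\delta>0$, share their centre and axes, and both semi-axes have positive derivative in $\delta$. Each point on or outside the desired orbit is therefore uniquely of the form $z_o(t)+A(t,\delta)u(\chi)$ with $\delta\ge d$, and $(\delta,\chi)$ are smooth coordinates there. Choose $\eta>0$ with

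$$W:=2.97V_T+1.31\eta<V_A,$$

and define

$$w=\dot z_o+\Big(\partial_tA-\eta\tanh\Big(\frac\delta d-1\Big)\partial_\delta A\Big)u(\chi).$$

The hull is $V_T$-Lipschitz in the Hausdorff distance. By Proposition 3 and (15), $w$ exists for almost every $t$ and $|w|\le W$. Hence there is a unique $\Omega>0$ with $|w+\Omega Au'(\chi)|=V_A$. The desired heading is

$$\psi_D=\arg\big(w+\Omega Au'(\chi)\big).\tag{16}$$

**Proposition 4.** *Under these speed assumptions, suppose $\psi_A=\psi_D$ and the agent starts on or outside $\partial\mathcal E_d(C(0))$. Then it always stays at distance at least $d$ from $C(t)$. Its distance from $\partial\mathcal E_d(C(t))$ tends to zero exponentially, and is identically zero if it starts on the orbit. Its phase satisfies $\dot\chi\ge(V_A-W)/\|A\|$ almost everywhere.*

*Proof.* In the coordinates $(\delta,\chi)$ the motion is

$$\dot\delta=-\eta\tanh\Big(\frac\delta d-1\Big),\qquad\dot\chi=\Omega(t,\delta,\chi).$$

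Since $W<V_A$, the right side is locally Lipschitz in $(\delta,\chi)$, uniformly on bounded time intervals. It is measurable in $t$ and bounded for $\delta\ge d$. So there is a unique absolutely continuous solution for all $t\ge0$.

The difference $\delta-d$ stays nonnegative and decays exponentially, and it stays zero if it starts at zero. By (15), the distance to the desired orbit is at most $1.31(\delta-d)$. The stand-off distance follows from Proposition 2. Finally, $\Omega|Au'(\chi)|\ge V_A-W$. ∎

**Remark 2.** The law (16) needs no knowledge of future target motion. The assumption $\psi_A=\psi_D$ is the one made in Proposition 1 of [1]. Our curvature bound concerns the orbit at a fixed instant, and we do not bound the turn rate on the moving orbit. No speed bound is claimed for the ellipse of Section II.

## V. Numerical Results

Table I lists orbit lengths for a convoy of length $1$, with targets at its two ends and its middle, and with $d=0$. The entries are evaluated from the closed formulas and are not simulation output. For the rule of [1], the regression line is parallel to the chord, and the turn radius corrections, which only enlarge the orbit, are omitted.

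**Table I.** Orbit lengths for $L=1$.

| Turn at the middle | $P$ | Smallest circle | Rule of [1] | Algorithm 1 | Ellipse (11) |
|---|---|---|---|---|---|
| $0^\circ$ | 2.00 | 3.14 | 2.83 | 2.00 | 2.31 |
| $54.6^\circ$ | 1.89 | 2.79 | 2.81 | 2.11 | 2.23 |
| $90^\circ$ | 1.71 | 2.22 | 2.64 | 2.06 | 2.05 |

Neither of the two new orbits is always shorter than the other. In the last two rows, the ellipse around the bounding rectangle is longer than the smallest circle.

For four targets at $(\pm1,0)$ and $(0,\pm r)$ with $r<1$, the rule of [1] gives semi-axes $\sqrt2$ and $\sqrt2\,r$. As $r\to1$, the ratio of its length to $P$ tends to $\pi/2$. That rule therefore has no worst-case advantage over circles by this measure, whereas (11) with $d=0$ never exceeds the ratio $1.21$.

## VI. Conclusions

In the absence of stand-off and turn constraints, the shortest ellipse around a convoy of length $L$ has length at most $\Lambda L\approx2.1096L$, with equality only for the critical corner. In terms of the hull perimeter and a stand-off distance, the exact worst case is $\frac{2\pi}{3\sqrt3}P+2\pi d$, attained only by equilateral triangles when $P>0$. For $d>0$, an orbit meeting the second bound can be tracked exactly at a speed ratio of three under direct heading control.

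The coefficient $7.22$ in Corollary 1 and the speed ratio three are not claimed to be optimal. The worst road for a prescribed positive stand-off distance remains to be found.

## Appendix

**Lemma 1.** *Let $\mathcal E=z_o+A\mathbb B$ have semi-axes $a,b$, and let $Q=A^2$. Put $a_*=e_*$ and $b_*=e_*\sqrt{1-e_*^2}$. Then:*

*(i) $\pi(a+b)\le\ell(\mathcal E)\le\pi\sqrt{2(a^2+b^2)}$.*

*(ii) $\ell(A_{11},A_{22})\le\ell(\mathcal E)\le\ell(\sqrt{Q_{11}},\sqrt{Q_{22}})$.*

*(iii) We have*

$$\ell(\mathcal E)\ge2\Lambda\Big[(1-\tau_*)\frac{A_{11}}{a_*}+\tau_*\frac{A_{22}}{b_*}\Big],$$

$$\ell(\mathcal E)^2\le4\Lambda^2(1+\tau_*)\big[(1-\tau_*)Q_{11}+(1+\tau_*)Q_{22}\big].$$

*Proof.* For (i), apply $|Au|\ge u^TAu$ and the Cauchy–Schwarz inequality to (1).

The integral (1) is convex in $A$, concave in $Q$, and unchanged by reflection in the $x$ axis. Averaging a matrix with its reflection removes the off-diagonal entries. This proves (ii).

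For (iii), let $\ell_a,\ell_b$ denote the partial derivatives of $\ell(a,b)$. From $\mathsf E'=(\mathsf E-\mathsf K)/e$ we get

$$\frac{b\,\ell_b}{\ell}=\frac{1-e^2}{e^2}\cdot\frac{\mathsf K-\mathsf E}{\mathsf E}.$$

At $(a_*,b_*)$ we have $\ell=2\Lambda$ and $\mathsf K=2\mathsf E$. So $b_*\ell_b=2\Lambda\tau_*$, and by homogeneity $a_*\ell_a=2\Lambda(1-\tau_*)$. The convex function $\ell(a,b)$ lies above its tangent plane at this point. With (ii), this gives the first inequality.

Next let $g=(a_*^2\cos^2\theta+b_*^2\sin^2\theta)^{1/2}$. By the Cauchy–Schwarz inequality,

$$\ell(\mathcal E)^2\le\int_0^{2\pi} g\,d\theta\int_0^{2\pi}\frac{u^TQu}{g}\,d\theta=2\Lambda\Big(\frac{\ell_a}{a_*}Q_{11}+\frac{\ell_b}{b_*}Q_{22}\Big).$$

Substituting $a_*^2=1/(1+\tau_*)$ and $b_*^2=\tau_*/(1+\tau_*)^2$ gives the second inequality. ∎

**Lemma 2.** *If $A$ is invertible and a probability distribution on $z_o+A\mathbb B$ has covariance $\Sigma$, then $\operatorname{tr}(A^{-2}\Sigma)\le1$.*

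*Proof.* The trace is the minimum over $c$ of the mean of $|A^{-1}(z-c)|^2$. Take $c=z_o$. ∎

**Lemma 3.** *Let $G(\xi)=\xi\cot(\xi/2)$, with $G(0)=2$. For $|\xi|\le\pi$,*

$$G(\xi)^2\le\kappa^2+\kappa\mu(1+2\cos\xi),$$

*with equality only at $\xi=\pm2\pi/3$.*

*Proof.* Put $t=\sin^2(\xi/2)=(1-\cos\xi)/2$. The classical series $\arcsin^2\sqrt t=\sum_{j\ge1}\alpha_jt^j$ has

$$\alpha_j=\frac{4^j}{2j^2\binom{2j}{j}},\qquad\frac{\alpha_{j+1}}{\alpha_j}=\frac{2j^2}{(j+1)(2j+1)}<1.$$

Therefore

$$G^2=\frac{4(1-t)}{t}\arcsin^2\sqrt t=4-4\sum_{j\ge1}(\alpha_j-\alpha_{j+1})\,t^j$$

is a strictly concave function of $\cos\xi$. At $\cos\xi=-\frac12$ we have $G=\kappa$ and

$$\frac{dG}{d\cos\xi}=\frac{8\pi}{9\sqrt3}-\frac23=\mu.$$

The stated bound is the tangent line to $G^2$ at that point. ∎
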